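# Optimal Orthonormal Dictionaries for Mixed Smoothness Classes in $L_p$, $2\le p\le\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$-term approximation of the periodic classes $MW^r_q$ and $MH^r_q$ in $d\ge2$ variables, for $1<q\le\infty$ and $r>\max(1/q,1/2)$. For $2\le p\le\infty$ we find the order of the $L_p$-error, with constants independent of $p$, both for the system $U^d$ of shifted Dirichlet kernels and for the best orthonormal dictionary. The ratio of the two errors is of order $(\log\min(p,\log m))^r$. Thus $U^d$, which is known to be optimal for each fixed $2\le p<\infty$, loses exactly a factor $(\log\log m)^r$ in the uniform norm. For $q<\infty$ we also find the order of the uniform error of the thresholding greedy algorithm for $U^d$.

## 1. Introduction

The accuracy of $m$-term approximation depends on the dictionary from which the terms are taken. Once a function class and a norm are given, one can ask which dictionary of a prescribed structure is the best. Here the structure is orthogonality, and we examine how the answer depends on the norm.

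Functions are complex-valued and defined on $\mathbb T^d$, $d\ge2$, with the normalized measure. We write $\log$ for $\log_2$. For a class $F$ and a dictionary $\mathcal D$ put
$$\sigma_m(F,\mathcal D)_p:=\sup_{f\in F}\inf_{g_i\in\mathcal D,\,c_i}\Big\|f-\sum_{i=1}^mc_ig_i\Big\|_p,\qquad \sigma_m(F,\mathbf O)_p:=\inf_{\Phi\in\mathbf O}\sigma_m(F,\Phi)_p,$$
where $\mathbf O$ is the collection of all orthonormal systems.

The class $MW^r_q$ consists of the convolutions $F_r*\varphi$ with $\|\varphi\|_q\le1$, where
$$F_r(x):=\prod_{j=1}^d\Big(1+2\sum_{k\ge1}k^{-r}\cos(kx_j-\pi r/2)\Big).$$
The class $MH^r_q$ consists of the $f$ with $\|f\|_q\le1$ whose mixed differences of order $[r]+1$, taken with steps $t_j$ in any nonempty set of variables, have $L_q$-norm at most $\prod|t_j|^r$. Set
$$E_m(MW^r_q):=m^{-r}(\log m)^{(d-1)r},\qquad E_m(MH^r_q):=m^{-r}(\log m)^{(d-1)(r+1/2)}.$$

Lower bounds valid for all orthonormal systems go back to Kashin [K]. Temlyakov [T1] proved that for either class $F$, for $1<q<\infty$, $2\le p<\infty$ and sufficiently large $r$,
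$$\sigma_m(F,\mathbf O)_p\asymp\sigma_m(F,U^d)_p\asymp\sup_{f\in F}\|f-G^p_m(f,U^d)\|_p\asymp E_m(F),\tag{1.1}$$
with constants depending on $p$. The system $U^d$ is described below, and $G^p_m$ retains the $m$ terms of the expansion with the largest $L_p$-norms. For $p<2$ the optimization over $\mathbf O$ degenerates (see [KT] and [T1, Remark 1.1]). Later work on wavelet-type systems covers Besov and Lizorkin–Triebel classes; see [HS], [Ba] and [DTU, Ch. 7].

In the uniform norm, the related problem on entropy numbers was solved only recently. The lower bounds of Bilyk, Neumayer and Ullrich [BNU] and of Malykhin and Temlyakov [MT], together with the upper bounds of Belinsky [Be], give
$$\varepsilon_m(F,L_\infty)\asymp E_m(F)(\log m)^{1/2}\tag{1.2}$$
for $MW^r_q$, $1<q\le\infty$, and $MH^r_q$, $2\le q\le\infty$, when $r>\max(1/q,1/2)$. This does not settle the $m$-term problem. The passage from entropy to $\sigma_m$ in [T1] uses the uniform boundedness of the hyperbolic cross projections, which fails in $L_\infty$, and Kashin's bound is an $L_2$ statement.

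Our main result determines how the two best approximations in (1.1) depend on $p$, up to and including $p=\infty$.

**Theorem 1.1.** *Let $d\ge2$, $1<q\le\infty$, $r>\max(1/q,1/2)$, and let $F$ be $MW^r_q$ or $MH^r_q$. For $2\le p\le\infty$ and $m\ge4$ put $p(m):=\min(p,\log m)$. Then*
$$\sigma_m(F,U^d)_p\asymp p(m)^{1/2}E_m(F),\tag{1.3}$$
$$\sigma_m(F,\mathbf O)_p\asymp p(m)^{1/2}(\log p(m))^{-r}E_m(F),\tag{1.4}$$
*with constants depending only on $d,q,r$. For given $d,q,r,p$, one orthonormal basis of trigonometric polynomials attains the order (1.4) for all $m$ and both classes.*

For instance, under these assumptions,
$$\sigma_m(MW^r_q,U^d)_\infty\asymp\frac{(\log m)^{(d-1)r+1/2}}{m^r},\qquad\sigma_m(MW^r_q,\mathbf O)_\infty\asymp\frac{(\log m)^{(d-1)r+1/2}}{(m\log\log m)^r}.$$
So $U^d$ is not optimal in $L_\infty$, and the error of the best orthonormal basis decays faster than the entropy numbers (1.2). In Section 5 we show that, if in addition $q<\infty$, the uniform error of $G^\infty_m$ is of order $E_m(F)(\log m)^{(3d+1)/2}$. The three quantities that agree in (1.1) then have three different orders at $p=\infty$.

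The upper estimates (Sections 2 and 3) use Maurey's random sampling [P], a run-length code in the spirit of [E], and Naimark's dilation of a frame. The trade between redundancy and the number of terms is familiar from nonlinear Kolmogorov widths [T4]. The point here is that the gap between the $L_2$- and $L_p$-norms allows an orthonormal basis to imitate a redundant dictionary.

In the lower bounds (Section 4), the exponential of a Gaussian hyperbolic sum and the dyadic count for its covariance are adapted from [BNU]. There the mean value of the exponential is estimated. We use the exponential as a test function and estimate its coefficients in an arbitrary orthonormal system. For $U^2$ we use Riesz products of the kind employed in [T3], modified to have prescribed zeros.

We close this section with the system $U^d$ and some notation. The assumptions of Theorem 1.1 stay in force, and constants in $\ll$, $\asymp$ never depend on $p$.

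A *box* is a set $\rho=\rho_1\times\dots\times\rho_d$, where each $\rho_j$ is $\{0\}$ or $\pm\{2^s,\dots,2^{s+1}-1\}$, $s\ge0$. Its *level* $l$ is defined by $\#\rho=2^l$. Let $\mathcal R_l$ be the set of boxes of level $l$. Let $D_l$ be the set of pairs $I=(\rho,y)$ with $\rho\in\mathcal R_l$, $y\in\mathbb T^d$ and $y_j\in(2\pi/\#\rho_j)\mathbb Z$. A superscript $+$ restricts these sets to boxes with positive coordinates. The orthonormal basis $U^d$ consists of the functions
$$U_I(x):=2^{-l/2}\sum_{k\in\rho}e^{i(k,x-y)},\qquad I=(\rho,y)\in D_l,\quad l\ge0.$$
Put $u_I:=2^{-l/2}U_I$. Denote by $\delta_\rho$ the Fourier projection onto $\rho$, and let $P_l:=\sum_{\rho\in\mathcal R_l}\delta_\rho$. Then $\delta_\rho f=\sum_yc_I(f)u_I$ with $c_I(f):=\delta_\rho f(y)$. In each box of level $l$,
$$\|u_I\|_\infty=1,\qquad\sum_y|u_I(x)|^2=1,\qquad\sum_y|c_I(f)|^v\asymp2^l\|\delta_\rho f\|_v^v.\tag{1.5}$$
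The last relation, for fixed $1<v<\infty$, is the Marcinkiewicz theorem [T1, (1.17)]. Define
$$\omega_l:=(l+1)^{(d-1)/2},\qquad N_l:=\#D_l\asymp2^l\omega_l^2,\qquad p_l:=\min(p,l+2),\qquad\mathcal E_l:=b_l\omega_l\sqrt{p_l},$$
where $b_l:=2^{-rl}/\omega_l$ for $MW^r_q$ and $b_l:=2^{-rl}$ for $MH^r_q$. Note that $p_l\le2\omega_l^2$. For $q\le2$, the standard estimates [T1, (2.1), (3.1), (3.2)] and Hölder's inequality give
$$\sum_{I\in D_l}|c_I(f)|^q\asymp2^l\sum_{\rho\in\mathcal R_l}\|\delta_\rho f\|_q^q\ll N_lb_l^q,\qquad f\in F.\tag{1.6}$$

Fix a smooth real even function $\chi$ that equals $1$ for $1\le|x|\le2$ and is supported in $1/2<|x|<4$. Let $V_\rho$ be the Fourier multiplier with symbol $\prod_j\chi(k_j/\#\rho_j)$, where the $j$th factor is replaced by $\mathbf 1_{\{k_j=0\}}$ if $\rho_j=\{0\}$. The operators $V_\rho$ are uniformly bounded on every $L_v$, $1\le v\le\infty$. The symbol of $V_\rho$ equals $1$ on $\pm\rho$ and is supported in $O(1)$ boxes, whose levels differ from that of $\rho$ by at most $d$. Each box meets $O(1)$ such supports. Finally, we write $[f]_h:=f\mathbf 1_{\{|f|\le h\}}$.

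## 2. The Upper Estimates for the System $U^d$

The classes decrease as $q$ grows, so in Sections 2 and 3 we may assume $q\le2$ and $r>1/q$. Fix $q_1\in(1,q)$ and $\epsilon\in(0,1)$ such that $\beta:=1/q+1-1/q_1$ satisfies $\beta(1+2\epsilon)<r$. Put $D_l^*:=\bigcup_{|k-l|\le d}D_k$.

**Lemma 2.1.** *Let $Y_I$, $I\in D_l^*$, be independent mean-zero random variables with $\mathbb E|Y_I|^2\le t^2$ and $|Y_I|\le T$. Then*
$$\mathbb E\Big\|\sum Y_Iu_I\Big\|_p\ll t\omega_l\sqrt{p_l}+Tp_l.$$

**Proof.** By (1.5), at each point the sum has variance $\ll t^2\omega_l^2$ and summands bounded by $T$. Bernstein's probability inequality bounds the $p_l$th root of its $p_l$th absolute moment by a multiple of the right side. Integration gives the claim for the $L_{p_l}$-norm. If $p>l+2$, Nikol'skii's inequality gives $\|\cdot\|_\infty\ll\|\cdot\|_{l+2}$, because the degree in each variable is $\ll2^l$. ∎

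**Lemma 2.2.** *For $f\in F$ and $R\ge1$ there is a sum $g=\sum_{I\in D_l^*}a_Iu_I$ with $\ll N_l/R$ nonzero terms such that*
$$\sum|a_I|\ll N_lb_l,\qquad\|P_lf-g\|_p\ll R^\beta\mathcal E_l.$$

**Proof.** Put
$$t:=R^{1/q}b_l,\qquad h:=t\sqrt{p_l}/\omega_l,\qquad T:=R^{1-1/q_1}t\,\omega_l/\sqrt{p_l}.$$
Write $P_lf=f'+f''$ with $f':=\sum_{\rho\in\mathcal R_l}V_\rho[\delta_\rho f]_h$. Then $\|f'\|_\infty\ll\omega_l^2h=R^{1/q}\mathcal E_l$. The other part is
$$f''=\sum_{\rho\in\mathcal R_l}V_\rho(\delta_\rho f-[\delta_\rho f]_h)=:\sum_{I\in D_l^*}c_Iu_I.$$
For $v\in\{q_1,q\}$ the projections $\delta_\rho$ are uniformly bounded on $L_v$. Hence (1.5) and (1.6) give
$$\sum|c_I|^v\ll2^l\sum_{\rho\in\mathcal R_l}\int_{|\delta_\rho f|>h}|\delta_\rho f|^v\ll N_lh^{v-q}b_l^q.$$
With $v=q$ we get $\sum|c_I|^q\ll N_lt^q/R$ and $\sum|c_I|\ll N_lb_l$. With $v=q_1$, Hölder's inequality gives
$$\sum|c_I|\ll N_lR^{-1/q_1}t\,(t/h)^{q/q_1-1}\ll N_lT/R,$$
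since $t/h\ge2^{-1/2}$ and $0<q/q_1-1<1$. Consequently the numbers
$$\pi_I:=\min\big(1,(|c_I|/t)^q+|c_I|/T\big)$$
have sum $\ll N_l/R$.

Independently for each $I$, let $a_I=c_I/\pi_I$ with probability $\pi_I$, and $a_I=0$ otherwise. The variable $Y_I:=c_I-a_I$ has mean zero and vanishes if $\pi_I\in\{0,1\}$. In the other cases $|c_I|<t$, so
$$\mathbb E|Y_I|^2\le|c_I|^2/\pi_I\le t^q|c_I|^{2-q}\le t^2,\qquad|Y_I|\le|c_I|/\pi_I\le T.$$
Lemma 2.1 gives $\mathbb E\|f''-g\|_p\ll R^\beta\mathcal E_l$. The expected number of terms is $\sum\pi_I$, and $\mathbb E\sum|a_I|=\sum|c_I|$. By Markov's inequality, some outcome makes each of these three quantities at most four times its mean. ∎

**Theorem 2.1.** *For $f\in F$ and $n\ge1$ there is a polynomial $g=\sum a_Iu_I$ such that $\|f-g\|_p\ll\mathcal E_n$ and, for all $l$,*
$$\#\{I\in D_l:a_I\ne0\}\ll N_n2^{-\epsilon|l-n|},\qquad\sum_{I\in D_l}|a_I|\ll N_lb_l.\tag{2.1}$$
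*In particular, $\sigma_m(F,U^d)_p\ll\mathcal E_n$ for $m\ge CN_n$.*

**Proof.** For $l>n$ take $g_l$ from Lemma 2.2 with $R=R_l:=2^{(1+2\epsilon)(l-n)}$, and let
$$g:=\sum_{l\le n}P_lf+\sum_{l>n}g_l.$$
We have $N_l/R_l\ll N_n2^{-\epsilon(l-n)}$, so $g_l=0$ for large $l$. The bounds (2.1) follow from Lemma 2.2 and (1.6). Finally,
$$\|f-g\|_p\ll\sum_{l>n}R_l^\beta\mathcal E_l\ll\mathcal E_n\sum_{j\ge1}2^{(\beta(1+2\epsilon)-r)j}(1+j)^{d/2}\ll\mathcal E_n.\qquad∎$$

## 3. The Upper Estimates for a Special Orthonormal Basis

We construct a basis in which a single element can replace about $\log p_n$ terms of the approximant from Theorem 2.1.

Let $L\ge2$ be an integer. Consider a nonzero vector $z\in\mathbb Z[i]^L$ of Gaussian integers with support $j_1<\dots<j_k$. Call it a *pattern* if
$$\prod_{\nu=1}^k2|z_{j_\nu}|(j_\nu-j_{\nu-1})\le L,\qquad j_0:=j_1-1.$$
Every coordinate unit vector is a pattern.

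**Lemma 3.1.** *There are at most $L^5$ patterns. Let $z\in\mathbb Z[i]^N$ be divided into blocks of length $L$ and have at most $k$ nonzero entries. Then, for any $H\ge2$, $z$ is a sum of*
$$\ll\big(k\log H+(N+\|z\|_{\ell_1})/H\big)/\log L$$
*disjointly supported multiples of patterns, each lying in one block.*

**Proof.** The sum of $(2g|z|)^{-4}$ over integers $g\ge1$ and nonzero $z\in\mathbb Z[i]$ is less than $1/2$. Hence the sum of $\prod_\nu(2g_\nu|z_\nu|)^{-4}$ over all nonempty finite sequences $(g_\nu,z_\nu)$ is at most $1$. So at most $L^4$ sequences satisfy $\prod2g_\nu|z_\nu|\le L$. There are $L$ choices of $j_1$, which proves the first claim.

In a block on which $z\ne0$, give each nonzero entry $z_j$ the weight $\log(2g_j|z_j|)$. Here $g_j$ is the distance from the cyclically preceding nonzero entry, and $g_j=L$ if there is only one. Since $\sum g_j=L$, the total weight $W$ of the block is at least $\log L$.

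Going from left to right, cut the nonzero entries into maximal runs of weight at most $\log L$. An entry of larger weight forms its own run. Every run is a multiple of a pattern, and two successive runs together weigh more than $\log L$. So the block contains at most $1+2W/\log L\le3W/\log L$ runs. Now sum over the blocks and apply $\log x\le\log H+2x/H$ to $g_j$ and to $|z_j|$. ∎

Call the box $\rho^S:=\{2^S,\dots,2^{S+1}-1\}\times\{0\}^{d-1}$ *axial*. Its basis functions are
$$U^{(k)}(x)=2^{-S/2}e^{i2^Sx_1}\frac{e^{i2^Sx_1}-1}{e^{i(x_1-y_k)}-1},\qquad y_k=2\pi k2^{-S},\quad0\le k<2^S.$$
The functions $\tau_k:=(U^{(2k)}-U^{(2k+1)})/\sqrt2$ are orthonormal. The numerator above does not depend on $k$, so
$$|\tau_k(x)|\ll2^{S/2}\big(1+2^S\operatorname{dist}(x_1,y_{2k})\big)^{-2}.$$
Therefore
$$\sum_k|\tau_k(x)|\ll2^{S/2}.\tag{3.1}$$

We now define the basis. Put
$$\alpha_1:=\frac1{16(r+1)},\qquad\alpha:=\frac{\epsilon\alpha_1}{20},\qquad L_l:=2^{\lfloor\alpha\log p_l\rfloor},$$
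$$S_l:=l+\lceil(d-1)\log(l+1)\rceil+4\log L_l+C_0.$$
The positive integer $C_0=C_0(d)$ is chosen so that $2N_lL_l^4\le2^{S_l}\ll N_lL_l^4$. The sequence $S_l$ is strictly increasing.

For every $l$ with $L:=L_l\ge2$, divide the indices of each nonaxial box of level $l$ into ordered blocks of length $L$. Let $J\le L^5$ be the number of patterns. Assign to each block $J$ pairs $(U^{(2k)},U^{(2k+1)})$ from $\rho^{S_l}$, using no pair twice. The choice of $S_l$ makes this possible. A block together with its pairs is called a *group*.

Fix a group, and number its functions $\tau_k$ from $1$ to $J$. Let $\psi_1,\dots,\psi_J$ be the $L_2$-normalized sums $\sum z_IU_I$ over its block, where $z$ runs through the patterns. The matrix $G:=(\langle\psi_i,\psi_k\rangle/J)$ is positive semidefinite with trace $1$, so $Q:=(\mathrm{Id}-G)^{1/2}$ exists. The functions
$$\phi_i:=J^{-1/2}\psi_i+\sum_{k=1}^JQ_{ik}\tau_k,\qquad1\le i\le J,\tag{3.2}$$
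have Gram matrix $G+Q^2=\mathrm{Id}$. Complete them to an orthonormal basis of the span of the group.

Do this in every group, and keep the $U_I$ that lie in no group. The result is an orthonormal basis $\Phi$ of $L_2$. A group containing an index of level $l$ was formed at a level not exceeding $l$. Hence
$$\text{each }U_I,\ I\in D_l,\text{ is a combination of at most }3p_l^{5\alpha}\text{ elements of }\Phi.\tag{3.3}$$

**Theorem 3.1.** *We have $\sigma_m(F,\Phi)_p\ll\mathcal E_n$ for $m\ge CN_n/\log p_n$.*

**Proof.** Take $g$ from Theorem 2.1 and write $j:=|l-n|$, so that $p_l\le p_n(1+j)$. If $p_n$ is below a fixed constant, then (2.1) and (3.3) represent $g$ by $\ll N_n$ elements of $\Phi$. So assume that $p_n$ is large.

Call a level *central* if $j\le\alpha_1\log p_n$. On central levels $\omega_l\asymp\omega_n$, $p_l\asymp p_n$ and $\log L_l\asymp\log p_n$.

We reproduce three kinds of terms of $g$ exactly, using (3.3).

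1. Terms on noncentral levels. By (2.1) they require $\ll N_np_n^{5\alpha-\epsilon\alpha_1/2}$ elements of $\Phi$.
2. Central terms with $|a_I|>b_np_n^{1/8}$. By (2.1), level $l$ contains $\ll N_n2^{(r+1)j}p_n^{-1/8}$ of them. Altogether they require $\ll N_np_n^{5\alpha-1/16}$ elements.
3. Central terms in axial boxes. There are $\ll2^np_n^{\alpha_1}$ of them, and they require $\ll N_np_n^{5\alpha+\alpha_1-1}$ elements.

In all three costs the exponent of $p_n$ is negative, so the total is $\ll N_n/\log p_n$.

Consider the remaining terms on a central level $l$, and put $t_l:=b_n2^{-j}$. Round the real and imaginary parts of $a_I/t_l$ to adjacent integers, independently and without bias. This gives $z_I\in\mathbb Z[i]$, with $z_I=0$ at all other indices. By Lemma 2.1, for some outcome the replacement of these $a_I$ by $t_lz_I$ causes an $L_p$-error $\ll2^{-j}\mathcal E_n$. These errors sum to $\ll\mathcal E_n$.

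By (2.1), the vector $z$ has $\ll N_n2^{-\epsilon j}$ nonzero entries, and $N_l+\|z\|_{\ell_1}\ll N_n2^{(r+2)j}$. Lemma 3.1 with $H=2^{(r+3)(j+1)}$ writes $t_l\sum z_Iu_I$ as a sum of
$$\ll N_n(j+1)2^{-\epsilon j}/\log p_n$$
terms $\lambda_i\psi_i$. Over all central levels this makes $\ll N_n/\log p_n$ terms.

Replace every $\lambda_i\psi_i$ by $\lambda_i\sqrt J\phi_i$. Since the patterns used have disjoint supports, within one block
$$\sum|\lambda_i|\le2^{-l/2}t_l\sum|z_I|\ll L_lb_np_n^{1/8}2^{-l/2}.$$
By (3.2) and $|Q_{ik}|\le1$, the error made on level $l$ is a combination of the functions $\tau_k$ from $\rho^{S_l}$, with coefficients $\ll L_l^{7/2}b_np_n^{1/8}2^{-l/2}$. By (3.1) its uniform norm is
$$\ll L_l^{11/2}p_n^{1/8}b_n\omega_n\ll p_n^{1/4}b_n\omega_n.$$
There are $\ll\log p_n$ central levels, so these errors also sum to $\ll\mathcal E_n$. ∎

## 4. Lower Bounds for Best $m$-Term Approximation

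The next two theorems hold for $n\ge n_0$, where $n_0$ and $c>0$ depend only on $d,q,r$.

**Theorem 4.1.** *For every $\Phi\in\mathbf O$ and $m\le cN_n/\log p_n$ we have $\sigma_m(F,\Phi)_p\gg\mathcal E_n$.*

**Theorem 4.2.** *For $m\le cN_n$ we have $\sigma_m(F,U^d)_p\gg\mathcal E_n$.*

Together with Theorems 2.1 and 3.1 they imply Theorem 1.1. Indeed, $b_n\omega_n\asymp E_{N_n}(F)$. Choose $n$ with $N_n\asymp m$ for (1.3), and with $N_n\asymp m\log p_n$ for (1.4). In both cases $n\asymp\log m$ and $p_n\asymp p(m)$. Bounded values of $m$ are covered by the monotonicity of $\sigma_m$ and the boundedness of $F$ in $L_\infty$.

By the monotonicity of the classes and of the norms, we may assume in this section that $q=\infty$ and $2\le p\le n$.

Let $M:=\#D_n^+\asymp N_n$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^{2M}=\mathbb C^M$. Put
$$X=X_\xi:=\sqrt{p/M}\,\operatorname{Re}\sum_{I\in D_n^+}\xi_IU_I,\qquad\text{so that}\qquad\|X_\xi\|_2^2=\frac{p|\xi|^2}{2M}.\tag{4.1}$$
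The covariance of $X$ is $K(x-y)$, where
$$K(x):=\frac pM\sum_{\rho\in\mathcal R_n^+}\sum_{k\in\rho}\cos(k,x).$$
In particular $K(0)=p$. For $0<\theta<1$ define
$$\mu=\mu_\theta:=e^{\theta X-\theta^2p/2}-1,\qquad\nu=\nu_\theta:=\mu-\theta X,\qquad\gamma:=\theta^2p/\omega_n.$$
We always have $\gamma\le\theta^2\sqrt p$, and $\gamma\le\theta^2$ if $d\ge3$. For a random variable $Z$ write $|Z|_6:=(\mathbb E|Z|^6)^{1/6}$.

**Lemma 4.1.** *Let $\theta\le\theta_0(d)$ and $p'=p/(p-1)$. For any orthonormal system $\{\phi_j\}$,*
$$\mathbb E\|\mu\|_{p'}\ll1,\qquad\sum_j|\langle\nu,\phi_j\rangle|_6^4\ll\frac{\gamma^4}M,\qquad\sum_j|\langle\mu,\phi_j\rangle|_6^4\ll\frac{p^2}M,$$
*with constants depending only on $d$.*

**Proof.** The first bound follows from $\mathbb E(1+\mu(x))^{p'}=e^{\theta^2p'^2/2}\le e^2$.

Next we estimate $K$. Suppose $\pi2^{-a_j-1}<|x_j|\le\pi2^{-a_j}$ with integers $a_j\ge0$. Put $\ell:=\sum a_j-n$ and $\ell_\pm:=\max(\pm\ell,0)$. The usual bound for the Dirichlet kernel gives
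$$|K(x)|\ll p\omega_n^{-2}\sum_{s_1+\dots+s_d=n}2^{-\sum(s_j-a_j)_+}.$$
If $h=\sum(s_j-a_j)_+$, then $h\ge\ell_-$ and $\sum|s_j-a_j|=2h+\ell$. So a given $h$ occurs for $\ll(1+2h+\ell)^{d-1}$ vectors $s$, and
$$|K(x)|\ll p\omega_n^{-2}(1+|\ell|)^{d-1}2^{-\ell_-}.$$
Combined with $|K|\le p\le n$ and $d\ge2$, this also gives $|K(x)|\ll1+\ell_+$. The points with a given $\ell$ have measure $\ll2^{-n-\ell}\omega_n^2(1+|\ell|)^{d-1}$.

Let $B:=e^{5\theta^2K}-1-5\theta^2K$. Using $|e^y-1-y|\le y^2e^{|y|}$, we obtain for small $\theta$
$$\|B\|_2^2\ll\frac{\theta^8p^4}{2^n\omega_n^6}\sum_{\ell\in\mathbb Z}2^{-\ell-4\ell_-}(1+|\ell|)^{5(d-1)}e^{C\theta^2\ell_+}\ll\frac{\gamma^4}M.\tag{4.2}$$

Let $TZ(\xi):=\mathbb E_{\tilde\xi}Z((\xi+2\tilde\xi)/\sqrt5)$, where $\tilde\xi$ is an independent copy of $\xi$. Nelson's hypercontractive inequality [N] states that $|TZ|_6^2\le\mathbb E|Z|^2$. Direct Gaussian computations show that $T\mu_{\sqrt5\theta}=\mu_\theta$, that $T\nu_{\sqrt5\theta}=\nu_\theta$, and that $\nu_{\sqrt5\theta}$ has mean zero and covariance $B(x-y)$. Therefore
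$$|\langle\nu,\phi_j\rangle|_6^2\le\sum_k\hat B(k)|\hat\phi_j(k)|^2.$$
Square this and sum over $j$. Jensen's and Bessel's inequalities give
$$\sum_j|\langle\nu,\phi_j\rangle|_6^4\le\sum_k\hat B(k)^2\sum_j|\hat\phi_j(k)|^2\le\|B\|_2^2,$$
and (4.2) proves the second bound. For $\mu$, replace $B$ by $B+5\theta^2K$ and use $\|K\|_2^2=p^2/(2M)$ and $\gamma^4\le p^2$. ∎

**Lemma 4.2.** *Suppose that a set of probability at least $1/2$ is covered by at most $e^{\eta M}$ sets, where $\eta M\ge5$. Then one of these sets, $A$, has the following property. With probability at least $0.9$, there are $\xi',\xi''\in A$ such that*
$$\|X_{\xi'}-X_\xi\|_2\le2\sqrt{\eta p},\qquad\|X_{\xi''}+X_\xi\|_2\le2\sqrt{\eta p}.$$

**Proof.** Choose $A$ whose closure has probability at least $e^{-\eta M}/2$. The Gaussian concentration inequality [M] states that
$$\mathbb P(\bar A)\,\mathbb P\{\operatorname{dist}(\xi,A)\ge t\}\le e^{-t^2/4}.$$
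Apply it to $\xi$ and to $-\xi$ with $t^2=8\eta M$, and use (4.1). ∎

The next two lemmas place a small perturbation of a multiple of $X$ in the class $F$.

**Lemma 4.3.** *Let $Y=\sum_{\rho\in\mathcal R_n^+}Y_\rho$, where each $Y_\rho$ is real with spectrum in $\rho\cup(-\rho)$, and let $\sum\|Y_\rho\|_4^4\le C_1p^2\omega_n^{-2}$. For $0<\delta<1$ there is a function $w$ such that*
$$\varkappa(Y+w)\in F,\qquad\|P_lw\|_2\le\delta\sqrt p\,2^{r(n-l)}\quad(l\ge0),$$
*where $\varkappa:=c(\delta,C_1)b_n\omega_n/\sqrt p$.*

**Proof.** We use the inequality $\|y-[y]_h\|_2\le\|y\|_4^2/h$ and a large constant $H=H(\delta,C_1)$.

For $MW^r_\infty$, define $\tilde Y$ by $F_r*\tilde Y=2^{-rn}Y$. The Bernstein inequality for hyperbolic crosses and the Littlewood–Paley inequality (see [T2]) give
$$\|\tilde Y\|_4\ll\|Y\|_4\ll\Big(\sum\|Y_\rho\|_4^2\Big)^{1/2}\ll\sqrt p.$$
Put $h:=H\sqrt p$ and $Y+w:=2^{rn}F_r*[\tilde Y]_h$. Then $2^{-rn}h^{-1}(Y+w)\in F$. Since $|\hat F_r|\le2^{-rl}$ on level $l$, we have $\|P_lw\|_2\ll2^{r(n-l)}\sqrt p/H$.

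For $MH^r_\infty$, put $h:=H\sqrt p/\omega_n$ and $Y+w:=\sum V_\rho[Y_\rho]_h$. The spectra overlap boundedly, so $\|w\|_2\ll\sqrt p/H$. Also $P_lw=0$ for $|l-n|>d$. If $\#\rho_j=2^{s_j}$, Bernstein's inequality bounds a mixed difference of $V_\rho[Y_\rho]_h$ by $Ch\prod\min(1,2^{s_j}|t_j|)^{[r]+1}$, the product being taken over the differenced variables. Multiply by $2^{-rn}=\prod_{j=1}^d2^{-rs_j}$ and sum over all $s$. This gives $c2^{-rn}h^{-1}(Y+w)\in F$. ∎

Put $\|w\|_*:=\sum_l2^{(l-n)_+/2}\|P_lw\|_2$.

**Lemma 4.4.** *Let $0<\delta<1$ and $n\ge n(\delta)$. With probability at least $0.9$ there is $f_\xi$ such that*
$$\varkappa f_\xi\in F,\qquad\|f_\xi-X_\xi\|_*\le\delta\sqrt p,$$
*where $\varkappa:=c(\delta)b_n\omega_n/\sqrt p$.*

**Proof.** Let $X_\rho$ be the part of $X$ with spectrum in $\rho\cup(-\rho)$. Then $\mathbb E\|X_\rho\|_4^4=3(p/\#\mathcal R_n^+)^2$. So $X$ satisfies the hypothesis of Lemma 4.3, with some $C_1(d)$, on a set of probability at least $1/2$. Fix a large integer $k$. On this set apply Lemma 4.3 with $2^{-(r+1)k}$ in place of $\delta$, obtaining $w_\xi$.

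For $l\le n-k$, the function $P_lw_\xi$ lies in a ball of radius $\sqrt p\,2^{r(n-l)}$ and complex dimension $N_l$. Cover this ball by $(C2^{(r+1)(n-l)})^{2N_l}$ sets of diameter $\sqrt p\,2^{l-n}$. These coverings divide the vectors $\xi$ into at most $e^{\eta M}$ classes, with $\eta=Ck2^{-k}$.

Take $\xi',\xi''$ from Lemma 4.2 and set
$$f_\xi:=\tfrac12(X_{\xi'}+w_{\xi'})-\tfrac12(X_{\xi''}+w_{\xi''}).$$
The class $F$ is convex and symmetric, so $\varkappa f_\xi\in F$. Since $r>1/2$, the levels $l>n-k$ contribute $\ll2^{-k}\sqrt p$ to $\|w_{\xi'}-w_{\xi''}\|_*$. By the choice of the classes, so do the levels $l\le n-k$. Thus $\|f_\xi-X_\xi\|_*\ll(\sqrt\eta+2^{-k})\sqrt p$, and it remains to take $k$ large. ∎

In what follows, the small constants $\theta,\delta,\eta,c,c_0$ are chosen in this order, and $n$ is large. We use Hölder's inequality in this form: if $g\in\operatorname{span}\{\phi_j:j\in\Lambda\}$ and $v\ge2$, then
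$$|\langle g,h\rangle|\le\|g\|_2(\#\Lambda)^{1/2-1/v}\Big(\sum_{j\in\Lambda}|\langle h,\phi_j\rangle|^v\Big)^{1/v}.\tag{4.3}$$
Apply it to $U^d$ on each level. Since $(N_l/M)^{1/4}\ll2^{(l-n)_+/2}$, we obtain the implication
$$\sum_I|\langle h,U_I\rangle|^4\ll\gamma^4/M\quad\Longrightarrow\quad|\langle w,h\rangle|\ll\gamma\|w\|_*\ \text{ for all }w.\tag{4.4}$$

**Proof of Theorem 4.1.** Since $\varkappa p\asymp\mathcal E_n$, it suffices to refute the inequality $\sigma_m(F,\Phi)_p<c_0\varkappa p$. Assume that it holds. On a set $\mathcal A$ of probability at least $1/2$, the function $f_\xi$ exists and $\|X_\xi\|_2\le2\sqrt p$. For $\xi\in\mathcal A$ choose an $m$-term sum $g_\xi$ with
$$\|f_\xi-g_\xi\|_p\le c_0p,\qquad\text{whence}\qquad\|g_\xi\|_2\le4p.\tag{4.5}$$

Put $v_j:=|\langle\mu,\phi_j\rangle|_6$ and $\Gamma:=\{j:v_j^2>p^{-2}M^{-1}\}$. The set $\Gamma$ is not random. By Lemma 4.1,
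$$\#\Gamma\ll p^6M,\qquad\sum_{j\notin\Gamma}v_j^6\ll M^{-2}.$$
Write $g_\xi=g^1_\xi+g^2_\xi$, where $g^1_\xi$ contains the terms indexed by $\Gamma$. Classify $\xi\in\mathcal A$ by the index set of $g^1_\xi$, and then by the position of $g_\xi^1$ up to $L_2$-distance $\sqrt p$. The number of classes is at most
$$(Cp^6M/m)^m(C\sqrt p)^{2m}.$$
For $m\le cN_n/\log p$, the logarithm of this number is $\ll c\log(1/c)M$. So Lemma 4.2 applies when $c$ is small.

By Lemma 4.1 and the Markov and Chebyshev inequalities, each of the following five conditions holds with probability at least $0.9$:
$$p/2\le\|X\|_2^2\le2p,\qquad\|\mu\|_{p'}\le C,\qquad\sum_I|\langle\nu,U_I\rangle|^4\le C\gamma^4/M,$$
$$\sum_j|\langle\mu,\phi_j\rangle|^4\le Cp^2/M,\qquad\sum_{j\notin\Gamma}|\langle\mu,\phi_j\rangle|^6\le CM^{-2}.$$
Fix a vector $\xi$ that satisfies all of them and for which Lemma 4.2 provides $\xi',\xi''$ in one class.

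We have $f_{\xi'}-f_{\xi''}=2X+z$ with $\|z\|_*\ll(\delta+\sqrt\eta)\sqrt p$. Recall that $\mu=\theta X+\nu$ and $\gamma\le\theta^2\sqrt p$. By (4.4),
$$|\langle f_{\xi'}-f_{\xi''},\mu\rangle|\ge\theta p-C\theta(\delta+\sqrt\eta)p-C\theta^2p\ge\theta p/2.$$
On the other hand, apply (4.3) with $v=4$ to $g^1_{\xi'}-g^1_{\xi''}$, and with $v=6$ to $g^2_{\xi'}-g^2_{\xi''}$. For small $c$ this gives
$$|\langle g_{\xi'}-g_{\xi''},\mu\rangle|\le Cp(m/M)^{1/4}+Cp(m/M)^{1/3}\le\theta p/4.$$
Now (4.5) and $\|\mu\|_{p'}\le C$ imply $\theta p/4\le2Cc_0p$, which is false for small $c_0$. ∎

**Proof of Theorem 4.2 for $d\ge3$.** Assume again (4.5) on $\mathcal A$, now with $\Phi=U^d$. Classify $\xi\in\mathcal A$ only by the set $\Lambda$ of those $I\in D_n^+$ for which $U_I$ or $\bar U_I$ occurs in $g_\xi$. For small $c$ there are at most $(eM/m)^m\le e^{\eta M}$ classes. Fix the set $\Lambda$ of the class given by Lemma 4.2.

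Let $X^0,\mu^0,\nu^0$ be the conditional expectations of $X,\mu,\nu$ given $(\xi_I)_{I\notin\Lambda}$. Then $\mu^0=\theta X^0+\nu^0$, and $X^0$ is obtained from $X$ by deleting the terms with $I\in\Lambda$. By Jensen's inequality, the bounds of Lemma 4.1 hold for $\mu^0$ and $\nu^0$. Hence we can fix $\xi$ such that
$$p/2\le\|X^0\|_2^2\le2p,\qquad\|\mu^0\|_{p'}\le C,\qquad\sum_I|\langle\nu^0,U_I\rangle|^4\le C\gamma^4/M,$$
and such that Lemma 4.2 provides $\xi'$ in the chosen class.

Since $\langle X,X^0\rangle=\|X^0\|_2^2$, we get as before
$$|\langle f_{\xi'},\mu^0\rangle|\ge\theta p/2-C\theta(\delta+\sqrt\eta)p-C\theta^2p.$$
The function $g_{\xi'}$ is orthogonal to $X^0$, and $\gamma\le\theta^2$ because $d\ge3$. So (4.3) gives
$$|\langle g_{\xi'},\mu^0\rangle|=|\langle g_{\xi'},\nu^0\rangle|\ll p\gamma\le\theta^2p.$$
Thus $\theta p/4\le Cc_0p$, a contradiction for small $c_0$. ∎

**Proof of Theorem 4.2 for $d=2$.** Let $\Delta$ be the set of multiples of $4$ in $[8,n-8]$. Put
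$$a:=\sqrt{p/n}\le1,\qquad k^j:=(3\cdot2^{j-1},\,3\cdot2^{n-j-1}),\qquad Y:=a\sum_{j\in\Delta}\cos(k^j,x).$$
Lemma 4.3 applies to $Y$ and gives $\varkappa(Y+w)\in F$.

Let $g$ be any $m$-term sum. Let $\Omega_j$ be the set of points $y$ such that an index $(\rho,y)$ with $\#\rho_1=2^j$ occurs in $g$. For small $c$, the set $\Delta':=\{j\in\Delta:\#\Omega_j\le2^{n-9}\}$ contains at least half of $\Delta$.

For $j\in\Delta'$ consider the polynomials with frequencies $|k_1|\le2^{j-5}$, $|k_2|\le2^{n-j-5}$ that vanish on $\Omega_j$. They form a space of dimension at least $2^{n-9}$. This space contains a polynomial $t_j$ with $\|t_j\|_\infty=1$ and $\|t_j\|_2\gg1$. This is known (cf. [T2]), and here is a short proof. Take an extreme point of the set of elements bounded by $1$ on the uniform $2^j\times2^{n-j}$ grid. It has modulus $1$ at no fewer than $2^{n-9}$ grid points, since otherwise it could be perturbed by a nonzero element vanishing at those points. Its $L_2$- and $L_\infty$-norms are comparable to their grid versions, so normalization gives $t_j$.

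Put
$$\varphi_j^\pm:=\tfrac a2|t_j|^2e^{\pm i(k^j,x)},\qquad\varphi_j:=\varphi_j^++\varphi_j^-,\qquad\Pi:=\prod_{j\in\Delta'}(1+\varphi_j)-1.$$
Expand $\Pi$ into products of the functions $\varphi_j^\pm$. Consider one such product, with smallest index $i$ and largest index $j$. Its first frequencies differ from $\pm3\cdot2^{j-1}$ by at most $2^{j-4}+\frac{16}{15}2^{j-3}<2^{j-1}$. Likewise its second frequencies differ from $\pm3\cdot2^{n-i-1}$ by less than $2^{n-i-1}$. So its spectrum lies in a single box, with sides $2^j$ and $2^{n-i}$. This has three consequences.

First, a nonzero $\delta_\rho\Pi$ has $\#\rho_1=2^j$ with $j\in\Delta'$, and it contains the factor $|t_j|^2$. It therefore vanishes on $\Omega_j$. Since $c_I(\Pi)=\delta_\rho\Pi(y)$, we conclude that $\langle g,\Pi\rangle=0$.

Second, every such product has mean zero, and $1+\Pi\ge0$. So $\|1+\Pi\|_1=1$. The inequality $(1+\varphi_j)^2\le1+a^2+2\varphi_j$ gives $\|1+\Pi\|_2^2\le(1+a^2)^n\le e^p$. By interpolation, $\|1+\Pi\|_{p'}\le e$.

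Third, $P_l\Pi=0$ for $l<n$, and $P_n\Pi=\sum_{j\in\Delta'}\varphi_j$. The products with given $i<j$ sum to $\varphi_i\varphi_j\prod_{k\in\Delta',\,i<k<j}(1+\varphi_k)$, which is bounded by $a2^{(j-i)/4}$. Different $j$ give orthogonal functions. Hence $\|P_l\Pi\|_2\le\sqrt p\,2^{(l-n)/4}$ for $l\ge n$.

For small $\delta$ it follows that
$$\|Y+w-g\|_p\gg|\langle Y+w,\Pi\rangle|\ge\frac{a^2}2\sum_{j\in\Delta'}\|t_j\|_2^2-\delta p\sum_{k\ge0}2^{(1/4-r)k}\gg p.$$
Multiplication by $\varkappa$ completes the proof. ∎

## 5. Efficiency of $G^\infty$

The algorithm $G_m^\infty(\cdot,U^d)$ keeps the $m$ terms with the largest $|c_I(f)|$, ties being broken arbitrarily. Unlike the procedure of Section 2, it does not alter the coefficients that it keeps.

**Theorem 5.1.** *Let $d\ge2$, $1<q<\infty$, $r>\max(1/q,1/2)$, and let $F$ be $MW^r_q$ or $MH^r_q$. For all sufficiently large $m$,*
$$\sup_{f\in F}\|f-G^\infty_m(f,U^d)\|_\infty\asymp E_m(F)(\log m)^{(3d+1)/2}.$$

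**Proof.** If $m\asymp N_n$, the right side is of order $b_nn^{2d}$. We use the standard bound $\sum_y|u_I(x)|\ll(l+1)^d$ for a box of level $l$.

For the upper estimate we may assume $q\le2$. By (1.6) and $rq>1$, the number of $I$ with $|c_I(f)|>b_n$ is at most $CN_n$. Also, (1.6) gives $|c_I(f)|\ll2^{-c_1l}$ on level $l$, with some $c_1>0$. So for $m\ge CN_n$ the error is
$$\ll\sum_l(l+1)^{2d-1}\min(b_n,2^{-c_1l})\ll b_nn^{2d}.$$

For the lower estimate take the least $n$ with $\#D_n^+\ge m$, and put
$$f_1:=2b_n\sum_{I\in D_n^+}u_I=2b_n\sum_{s_1+\dots+s_d=n}e^{i(2^{s_1}x_1+\dots+2^{s_d}x_d)}.$$
This lacunary polynomial also appears in [T1, Section 5]. Since $q<\infty$, the Littlewood–Paley inequality and [T1, (4.13)] give $f_1\in CF$.

Let $x^0:=(2\pi/3,\dots,2\pi/3)$, and fix a small $c_2>0$. Consider the positive boxes of levels $n<l\le(1+c_2)n$ whose sides are all at least $2^{c_2n}$. There are $\asymp n^d$ of them. In each, select the indices $(\rho,y)$ for which every $y_j$ is one of the $\lfloor2^{c_2n}\rfloor$ grid points nearest to $2\pi/3$. Let $f_2:=b_n\sum\zeta_Iu_I$, the sum being taken over the selected indices, with $|\zeta_I|=1$ and $\zeta_Iu_I(x^0)\ge0$. By (1.5), for small $c_2$,
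$$\sum_l\sum_{\rho\in\mathcal R_l}2^{rl}\|\delta_\rho f_2\|_q\ll n^d2^{rc_2n+(c_2d-1)n/q}\ll1.$$
By Bernstein's inequality and [T1, (4.13)], $f_2\in CF$.

Since $|\sin(2^s\pi/3)|=\sqrt3/2$, we have $|u_I(x^0)|\gg\prod_j(\#\rho_j\operatorname{dist}(x^0_j,y_j))^{-1}$. Each box therefore contributes $\gg b_nn^d$ to $f_2(x^0)$, and $f_2(x^0)\gg b_nn^{2d}$.

Applied to $f_1+f_2$, the algorithm selects only terms of $f_1$. The remaining part of $f_1$ has uniform norm $\ll b_nn^{2d-1}$. So the error at $x^0$ is $\gg b_nn^{2d}$. ∎

## 6. Further Remarks

The lower bounds in Section 4 use only real-valued members of the classes. Theorem 4.1 requires neither completeness nor boundedness of the system $\Phi$.

The basis of Section 3 depends on $p$. We have not shown that one basis attains (1.4) for all $p$ simultaneously, nor have we determined how the error of $G^p_m$ depends on finite $p$.

For a fixed finite $p$, the relations (1.1) are proved in [T1] for some smaller values of $r$ as well. Theorem 1.1 makes no claim for $r\le\max(1/q,1/2)$ or for $q=1$.
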